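# Neural Reward Models Without Coverage or Truncation: Sharp Value Gaps in the Single-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model is judged by the policy obtained from exponentiating it, and at low temperature a small fitting error can change that policy completely. We show that in the Gaussian single-index model with an upper-bounded polynomial link, such an error barely changes the policy's value. Higuchi et al. (2026) bounded the value gap of a truncated policy at rate $n^{-1/4}$, multiplied by an uncontrolled coverage coefficient and a negative power of the deployment temperature $\beta$. We remove the coverage coefficient, the blow-up in $\beta$, and the truncation.

If the maxima of the link are nondegenerate, a constant-width network trained on $n\gtrsim d\log d$ samples has value gap $O(d/n+\beta/\sqrt n)$, simultaneously for all $\beta\in(0,1]$. For a maximum of order $2p$, the low-temperature rate is $(d/n)^p+n^{-p/(2p-1)}$. For smooth noise and a unique maximizer, we prove matching lower bounds for all networks of width at most $d/2$. Over unrestricted policies, the minimax rates are the same with $d$ replaced by $1$. For uniform noise and a nondegenerate maximum, the optimal low-temperature rate for such networks is $(d/n)^2$, up to logarithms.

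## 1 Introduction

Alignment pipelines fit a reward model to data from a reference policy and then optimize against the fit [2]. With a KL penalty of strength $\beta$, the optimizer for a reward $r$ is the tilted policy
$$\pi(dx)\propto e^{r(x)/\beta}\pi_{\rm ref}(dx).$$
Fitting errors are divided by $\beta$ in the exponent. One therefore expects low temperatures to be statistically expensive, in line with observed reward overoptimization [3].

Higuchi et al. [1] made this concern quantitative in a model that requires feature learning:
$$x\sim\pi_{\rm ref}=\mathcal N(0,I_d),\qquad r^*(x)=\sigma^*(\langle\theta^*,x\rangle),\qquad y=r^*(x)+\zeta .$$
They recover $\theta^*$ to accuracy $\varepsilon$ from $\widetilde O(d/\varepsilon^2)$ samples, and fit the readout of a width-$N$ network on $T_2$ further samples. They then compare the learned policy, truncated and deployed at temperature $\beta_2$, with the true tilted policy at temperature $\beta^*$. For label-weighted fitting, their Theorem 5.3 bounds the value gap by
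$$|\mathcal R_R|\lesssim|\beta^*-\beta_2|+\beta_2+\mathcal D\Big[\beta_2^{-(\alpha+3)/2}(N^{-1}+\varepsilon)+\beta_2^{-(\alpha+5)/4}(T_2\delta)^{-1/4}\Big].\tag{1}$$
Here $\delta$ is a failure parameter, $1/\alpha$ is the order of the flattest maximum of $\sigma^*$, and $\mathcal D\ge1$ is a data-dependent coverage coefficient. Their Theorem 5.4 is the analogue for surrogate weights. Even if $\mathcal D$ is bounded, the best rate available from (1) for $\alpha=1/2$ and $\beta^*\to0$ is $T_2^{-2/19}$.

An example suggests that coverage is the wrong quantity to track. Take $\sigma^*(u)=-u^2/2$ and a fitting error $\Delta u$. The density ratio between the learned and true policies has $L^2$ norm $\exp(\Delta^2/(2\beta(1+\beta)))$, which diverges as $\beta\to0$. Their values differ by only $\Delta^2/(2(1+\beta)^2)$. We prove that stability of this kind holds for every link in the model. Our contributions are the following.

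- **Value Gaps Without Coverage.** For the frozen features of [1], and for label or surrogate weights computed at a fixed temperature, the learning term is $O(\Delta)$ at every deployment temperature, where $\Delta=\sqrt\varepsilon+(T_2\delta)^{-1/2}$. For nondegenerate maxima it is $O(\beta_2\Delta+\Delta^2)$ (Theorem 5.2).
- **An End-to-End Guarantee Without Truncation.** When the neurons share a direction, reward-weighted SGD needs $O(d\log d+d/\varepsilon)$ samples at all but a discrete set of temperatures (Theorem 4.2). For nondegenerate maxima, the resulting untruncated policy has gap $O(d/n+\beta/\sqrt n)$ (Theorem 5.3 and Corollary 5.4). Removing the truncation was left open in [1].
- **Matching Lower Bounds.** We determine the local minimax value gap for narrow networks and for unrestricted policies, in the regimes of Theorem 6.1. Proposition 6.2 treats uniform noise.

## 2 Related Work

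**Fast Rates under KL Regularization.** Rates of order $1/n$ are known for the KL-regularized objective under single-policy coverage [4]. For multi-armed bandits, the sharp rate scales as $1/(\beta n)$ and degrades to $n^{-1/2}$ at low temperature [5]. We follow [1] in measuring true reward, and obtain bounds that improve as $\beta$ decreases. This is possible because a polynomial reward can be extrapolated into the region where the policy concentrates.

**Perturbed Gibbs Distributions.** We use the interpolation between tilted policies from [1], together with the integration by parts behind the generalized equipartition theorem [6]. The closest estimate we know is that of Zhong [7, Proposition A.5]. For a unique maximizer on a bounded domain, it places the value of a perturbed Gibbs policy within $O(\beta+\Delta^{2p/(2p-1)})$ of the maximum reward. We bound the difference between two Gibbs values, which must vanish with $\Delta$ at fixed $\beta$, and we allow several maximizers. The zero-temperature problem is related to locating the optimum of a regression function under passive design [8].

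**Single-Index Feature Learning.** Nonlinear label transformations make polynomial links learnable from nearly $d$ samples [9, 10, 11], and $d/\varepsilon$ rates are known for other algorithms [12]. Our first stage combines an observation of Chen and Meka [9], that extreme labels carry a degree-two signal, with Oja's iteration and a second-moment analysis in the spirit of [13]. Its role is to supply an accurate direction within the reward-weighted protocol. The main novelty lies in the value analysis.

## 3 Problem Setup

Let $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|f\|$ for the $L^2$ norm under the standard Gaussian law. Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials, and $\mathcal P_q$ the univariate polynomials of degree at most $q$. We freely use the equivalence of norms on a finite-dimensional space.

Samples follow the model of Section 1 with $|\theta^*|=1$. The noise $\zeta$ is independent of $x$, centered, and supported in $[-\tau,\tau]$. This includes the uniform noise of [1]. The link $\sigma^*$ is a nonconstant polynomial of degree $q^*$ with finite maximum $B_*$.

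The deficit $D:=B_*-\sigma^*$ has finitely many real zeros $u_i$, of multiplicities $2p_i$. Set
$$p:=\max_ip_i,\qquad\alpha:=1/(2p).$$
Thus $p=1$ means that all global maxima are nondegenerate. Fix any radius $R$ with
$$\sigma^*(u)\le\sigma^*(0)-2\quad\text{for }|u|\ge R-2.\tag{2}$$

The student network is
$$r_a(x)=\frac1N\sum_{j=1}^Na_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad|w_j|=1,$$
where $\sigma$ is an upper-bounded polynomial of degree $q\ge q^*$. Both degrees are even. The biases are fixed and pairwise distinct.

Since $\sigma(u+b)=\sum_kb^k\sigma^{(k)}(u)/k!$, invertibility of the Vandermonde matrix shows that any $q+1$ of the shifts $\sigma(\cdot+b_j)$ form a basis of $\mathcal P_q$. We call the network *tied* if $N=q+1$ and all $w_j$ equal one vector $w$. A tied network represents exactly the functions $f(\langle w,x\rangle)$ with $f\in\mathcal P_q$.

Features are learned at temperature $\beta_1$, and regression weights are computed at temperature $\beta_{\rm f}$. The deployment and target temperatures are $\beta_2,\beta^*\in(0,1]$. In [1], $\beta_{\rm f}=\beta_2$.

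Unless stated otherwise, the constants $c,C$ and those in $\lesssim$ may depend on $\sigma^*$, $\sigma$, the noise law, $R$, $N$, the biases, the surrogate readout $a_0$, $\beta_1$ and $\beta_{\rm f}$. They never depend on $d$, the directions, $\varepsilon$, the sample sizes, $\delta\in(0,1/2)$, $\beta_2$ or $\beta^*$.

## 4 Reward-Weighted Feature Recovery at Almost Every Temperature

As in [1], the first layer ascends the correlation between the network output and $G(y):=ye^{y/\beta_1}$. We need only the degree-two signal
$$U_2(\beta_1):=\mathbb E\big[G(y)\,\mathrm{He}_2(\langle\theta^*,x\rangle)\big].$$

**Lemma 4.1 (Nonvanishing signal).** For every $b>0$, the function $U_2$ has finitely many zeros in $[b,\infty)$.

Choose the readout of a tied network so that it computes $\pm\langle w,x\rangle^2/2$. Projected online SGD, started uniformly on the sphere, is then
$$w^\pm_{t+1}\propto w_t^\pm\pm\eta_t\,G(y_t)\langle w^\pm_t,x_t\rangle x_t,\qquad|w^\pm_{t+1}|=1.\tag{3}$$
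Run both signs on $T_1/2$ samples, with the step sizes of Appendix A, and call the results $w^\pm$. On another $T_1/2$ samples, average
$$G(y)\big[\mathrm{He}_2(\langle w^+,x\rangle)+\mathrm{He}_2(\langle w^-,x\rangle)\big].$$
Output $w=w^+$ if the average is positive, and $w=w^-$ otherwise.

**Theorem 4.2 (Feature recovery with a shared direction).** Suppose $U_2(\beta_1)\ne0$ and $T_1\ge C\delta^{-3}d\log(d/\delta)$. With probability at least $1-\delta$,
$$1-\langle w,\theta^*\rangle^2\lesssim\frac d{T_1\delta}.$$

Both proofs are in Appendix A. Compared with [1, Theorem 4.3], tying the neurons improves $\varepsilon^{-2}$ to $\varepsilon^{-1}$ and removes the condition on the Hermite coefficients of $\sigma$. It also replaces the lower threshold on $\beta_1$ by an exceptional set that can accumulate only at $0$.

## 5 Tilted-Policy Value Gap Without Coverage

### 5.1 Second-layer fitting and the value-gap decomposition

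Freeze the first layer, draw $T_2$ fresh samples, and let
$$\hat a\in\arg\min_a\ \frac1{T_2}\sum_{i=1}^{T_2}W(x_i,y_i)\big(y_i-r_a(x_i)\big)^2+\lambda|a|^2,\qquad0\le\lambda\le T_2^{-2}\,\mathbb E[W].\tag{4}$$
The weight $W$ is either the label weight $e^{y/\beta_{\rm f}}$ or the surrogate weight $e^{r_{a_0}(x)/\beta_{\rm f}}$. The ridge parameter decays faster than in [1]. Throughout, write
$$s:=(T_2\delta)^{-1/2}.$$

Let $\pi_\beta$ and $\widehat\pi_\beta$ be the tilted policies of the true and learned rewards. The value gap is
$$\mathcal R:=\mathbb E_{\pi_{\beta^*}}[r^*]-\mathbb E_{\widehat\pi_{\beta_2}}[r^*].$$

In the truncated protocol of [1], let $S=\mathrm{span}\{\theta^*,w_1,\dots,w_N\}$ and $B_R=\{|P_Sx|\le R\}$. The weight $W$ is multiplied by $\mathbf 1_{B_R}$, and the policies $\pi_{\beta,R}$ and $\widehat\pi_{\beta,R}$ are the tilts restricted to $B_R$ and normalized there. The gap $\mathcal R_R$ uses $\widehat\pi_{\beta_2,R}$ in place of $\widehat\pi_{\beta_2}$. It splits as
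$$\mathcal R_R=\underbrace{(\mathbb E_{\pi_{\beta^*}}-\mathbb E_{\pi_{\beta_2}})[r^*]}_{T_{\rm temp}}+\underbrace{(\mathbb E_{\pi_{\beta_2}}-\mathbb E_{\pi_{\beta_2,R}})[r^*]}_{T_{\rm cut}}+\underbrace{(\mathbb E_{\pi_{\beta_2,R}}-\mathbb E_{\widehat\pi_{\beta_2,R}})[r^*]}_{T_{\rm learn}}.$$

Laplace's method gives $\mathrm{Var}_{\pi_\beta}[r^*]\sim\alpha\beta^2$ as $\beta\to0$ [1, Lemma B.4]. The variance is positive and continuous in $\beta$. Hence $\bar D(\beta):=B_*-\mathbb E_{\pi_\beta}[r^*]$ satisfies
$$\bar D'(\beta)=\beta^{-2}\,\mathrm{Var}_{\pi_\beta}[r^*]\asymp1\quad\text{on }(0,1].\tag{5}$$
In particular, $|T_{\rm temp}|\asymp|\beta^*-\beta_2|$.

### 5.2 Temperature-uniform stability of the value

Define the modulus
$$\omega(\beta,\Delta):=\begin{cases}\beta\Delta+\Delta^2,&p=1,\\ \min\{\beta,\Delta\}+\Delta^{2p/(2p-1)},&p\ge2.\end{cases}$$
For $\beta,\Delta\le1$ it is at most $2\Delta$. We treat a truncated and an untruncated domain together:

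- **(T)** $\Omega=\{x=(u,z)\in\mathbb R\times\mathbb R^{k-1}:|x|\le R\}$, with $k\le N+1$.
- **(U)** $\Omega=\mathbb R$ and $x=u$.

For a polynomial $h$, let $\mathbb E^h$ denote expectation under the density proportional to $e^{(\sigma^*(u)+h(x))/\beta-|x|^2/2}$ on $\Omega$.

**Lemma 5.1 (Stability of the value).** There is $\Delta_0>0$ with the following property. Let $\beta\in(0,1]$, $\deg h\le q$ and $\|h\|\le\Delta\le\Delta_0$. In case (U), assume also that
$$\sigma^*(u)+h(u)\le B_*-\tfrac12\quad\text{for }|u|\ge R.\tag{6}$$
Then:

1. $\mathbb E^0D\lesssim\beta$ and $|\mathbb E^hD-\mathbb E^0D|\lesssim\omega(\beta,\Delta)$.
2. $|\mathbb E^hg(u)|\lesssim\omega(\beta,\Delta)$ for every $g\in\mathcal P_q$ with $\|g\|\le\Delta$ that vanishes at all $u_i$.
3. Each moment of $|x|$ under $\mathbb E^h$ is bounded by a constant.

The proof is in Appendix B. It does not require the two policies to overlap. For $p=1$, each well of $D$ holds deficit $\beta/2$ to leading order, so the value is stable even when $h$ moves all the mass from one well to another.

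### 5.3 Value-gap bounds for frozen features

**Theorem 5.2 (Label- and surrogate-weighted value gap).** Consider the truncated protocol, and suppose that $\langle w_j,\theta^*\rangle\ge1-\varepsilon$ for at least $q+1$ neurons. The other directions are arbitrary.

**(a)** For either weight, with probability at least $1-\delta$, simultaneously for all $\beta_2,\beta^*\in(0,1]$,
$$|T_{\rm learn}|\lesssim\omega(\beta_2,\sqrt\varepsilon+s),\qquad|\mathcal R_R|\lesssim|\beta^*-\beta_2|+\beta_2+\omega(\beta_2,\sqrt\varepsilon+s).$$

**(b)** Take uniform noise and label weights with $\beta_{\rm f}=\beta_2$. If $\varepsilon\le\beta_2^{2+2q\alpha}$ and $T_2\delta\ge C\beta_2^{-1-\alpha-2q\alpha}$, then with probability at least $1-\delta$,
$$|T_{\rm learn}|\lesssim\sqrt\varepsilon+\beta_2^{(1-\alpha)/2}s.$$
Here the constants do not depend on $\beta_{\rm f}$.

Because $\sqrt\varepsilon\le\beta_2+\varepsilon/\beta_2$, the bound in (a) is, up to constants, never larger than (1) with $\mathcal D=1$ when $s\le1$. Part (b) keeps the exact weights of [1]. After a polynomial burn-in, the statistical term decreases with $\beta_2$ there as well.

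### 5.4 Value-gap bounds without truncation

For an untied network, truncation cannot simply be dropped. Suppose $q\ge4$, the $w_j$ are linearly independent, and some $a_j<0$. Then $r_a$ grows like $|\langle w_j,x\rangle|^q$ while the other features stay bounded, so $e^{r_a/\beta}$ is not integrable. Moreover, $B_R$ depends on the unknown $\theta^*$.

A tied network avoids both problems. Let $\tilde f(\langle w,x\rangle)$ be its untruncated fit (4). In the surrogate case we assume that $r_{a_0}$ is bounded above; $a_0=0$ gives the unweighted fit. When $q>q^*$, the leading coefficient of $\tilde f$ may have the wrong sign. We therefore deploy $\widehat r(x)=\tilde f^\flat(\langle w,x\rangle)$, where
$$f^\flat(u):=f(u)-\kappa(f)u^q,\qquad\kappa(f):=\sup_{|u|\ge R}\frac{(f(u)-f(0)+1)_+}{u^q}.\tag{7}$$
This changes only the readout. It makes $\widehat r$ bounded above, so $\widehat\pi_{\beta_2}$ is defined on all of $\mathbb R^d$.

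**Theorem 5.3 (Untruncated value gap).** Let $|\langle w,\theta^*\rangle|\ge1-\varepsilon$ and $\varepsilon,s\le c$. For either weight, with probability at least $1-\delta$, simultaneously for all $\beta_2,\beta^*\in(0,1]$,
$$|\mathcal R|\lesssim|\beta^*-\beta_2|+\varepsilon+\omega(\beta_2,s).\tag{8}$$
If all $p_i$ equal $p$ and surrogate weights are used, then on the same event
$$|\mathcal R|\lesssim\beta^*+\beta_2+\varepsilon^p+s^{2p/(2p-1)}.\tag{9}$$

Appendix C proves both theorems. Substituting Theorem 4.2 into (8) gives the end-to-end guarantee.

**Corollary 5.4 (End-to-end rate).** Let $U_2(\beta_1)\neq0$, $T_1=T_2=n/2$ and $n\ge C\delta^{-3}d\log(d/\delta)$. With probability at least $1-2\delta$, for all $\beta_2=\beta^*=\beta\in(0,1]$,
$$|\mathcal R|\lesssim\frac d{n\delta}+\omega\big(\beta,(n\delta)^{-1/2}\big).$$
For $p=1$, the right side is of order $d/(n\delta)+\beta/\sqrt{n\delta}$.

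**Consequence for the deployment temperature.** Bound (1) leads to a restricted set of admissible temperatures. Our learning term is nondecreasing in $\beta_2$, so one fitted network can be deployed directly at every target temperature in $(0,1]$.

## 6 Minimax Value Gaps

In this section $d\ge4$ and $\sigma^*$ has a unique maximizer $u_1$. Consider the local class
$$\mathcal F(\varrho):=\big\{(\sigma^*+g)(\langle\theta,\cdot\rangle):\ |\theta|=1,\ g\in\mathcal P_{q^*},\ \|g\|\le\varrho\big\}.$$
Let $V_\beta(r)$ be the mean of $r$ under its own tilted policy. Define $\mathfrak M(\beta)$ as the infimum of those $\gamma$ for which some procedure maps $n$ samples to a policy $\widehat\pi$ with
$$\mathbb P_r\big(|V_\beta(r)-\mathbb E_{\widehat\pi}[r]|\le\gamma\big)\ge9/10\quad\text{for all }r\in\mathcal F(\varrho).$$

A policy is *narrow* if its density relative to $\pi_{\rm ref}$ depends only on the projection of $x$ onto a subspace of dimension at most $d/2$, chosen by the procedure. Every tilted policy of a network of width at most $d/2$ is narrow, whatever its activation, training rule or temperature. Define $\mathfrak M_{\rm nar}(\beta)$ by restricting to narrow policies.

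**Theorem 6.1 (Minimax rates for smooth noise).** Suppose the noise has a density $\nu\in C^1(\mathbb R)$ with $I_\nu:=\int\nu'^2/\nu<\infty$. Let $n\ge Cd\log d$ and $\varrho=n^{-1/2}$.

**(a)** If $p=1$, then for every $\beta\in(0,1]$,
$$\sup_{\beta'\le\beta}\mathfrak M_{\rm nar}(\beta')\asymp\frac dn+\frac\beta{\sqrt n},\qquad\mathfrak M(\beta)\asymp\frac1n+\frac\beta{\sqrt n}.$$

**(b)** For every $p$,
$$\mathfrak M_{\rm nar}(\beta)\asymp(d/n)^p+n^{-p/(2p-1)},\qquad\mathfrak M(\beta)\asymp n^{-p/(2p-1)},$$
each whenever $\beta$ is at most a small constant times the right side.

The tied network attains the narrow rates. The dimension-free rates are attained by a policy supported on a line, which gives up all diversity in the remaining directions. Both procedures use $\sigma^*$ only through the tuning of $\beta_1$, $R$ and the step sizes.

Uniform noise has a discontinuous density, which permits faster estimation. Lemma 5.1 turns this into a faster value rate.

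**Proposition 6.2 (Uniform noise).** Let $\zeta\sim\mathrm{Unif}[-\tau,\tau]$, $p=1$, $\varrho=1/n$ and $n\ge Cd\log n$. For $\beta\in(0,1]$,
$$\Big(\frac dn\Big)^2+\frac\beta n\ \lesssim\ \sup_{\beta'\le\beta}\mathfrak M_{\rm nar}(\beta')\ \lesssim\ \Big(\frac{d\log n}n\Big)^2+\frac{\beta\,d\log n}n.$$
The upper bound holds for any tied network that fits all labels to within $\tau$, followed by the correction (7).

The two sides agree up to logarithms when $\beta\le d/n$ or $d$ is bounded. We make no claim about the cost of computing this last fit. Appendix D contains the proofs.

## 7 Conclusion and Discussion

In the polynomial single-index model, exponentiating a fitted reward can move the policy far from its target while leaving its value almost unchanged. Lowering the deployment temperature therefore does not increase the learning cost, and the rates are governed by the order of the reward maximum.

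The argument relies on a correctly specified polynomial reward, and its constants depend on the link. The untruncated guarantee uses a shared direction. For surrogate weights, we do not track constants as $\beta_{\rm f}\to0$. The minimax rate remains open for $p\ge2$ above the low-temperature range, and for uniform noise when $d$ is large and $\beta\gg d/n$.

## Appendix A. Feature recovery with a shared direction

**Proof of Lemma 4.1.** Put $u=\langle\theta^*,x\rangle$ and $\Phi(t)=\mathbb E[ye^{ty}\mathrm{He}_2(u)]$, so that $U_2(\beta_1)=\Phi(1/\beta_1)$. The label is bounded above and has all moments. Hence $\Phi$ is analytic on $(0,\infty)$ and smooth on $[0,\infty)$.

Let $K$ bound $|y|$ on $\{|u|\le1\}$, the only region where $\mathrm{He}_2(u)$ can be negative. The event $\{|u|\ge2,\ |y|\ge2K\}$ has some probability $c>0$. For large even $k$,
$$\Phi^{(k-1)}(0)=\mathbb E[y^k\mathrm{He}_2(u)]\ge c(2K)^k-K^k>0.$$
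By Taylor's theorem, $\Phi$ has no zero in some interval $(0,t_0)$. By analyticity, it has finitely many zeros in $[t_0,1/b]$. ∎

**Proof of Theorem 4.2.** Fix a constant $\mu\in(0,|U_2|]$ and a small constant $c$. Set $T=T_1/2$ and
$$\eta_0=\frac{c\delta^3}d,\qquad T_0=\Big\lceil\frac{4\log(1/\eta_0)}{\mu\eta_0}\Big\rceil,\qquad\eta_t^{-1}=\eta_0^{-1}+\frac\mu4(t-T_0)_+.$$
The hypothesis gives $T\ge2T_0$. The step sizes satisfy $\eta_{t+1}\ge\eta_t(1-\mu\eta_t/4)$.

Consider the run whose sign is that of $U_2$, and absorb this sign into $G$. The variable $G(y)$ is bounded, and with $U_0=\mathbb EG(y)$,
$$\mathbb E[G(y)xx^\top]=U_0I+U_2\theta^*\theta^{*\top}.$$
The iterate $w_t$ is parallel to $v_t$, where
$$v_0=\frac{w_0}{\langle w_0,\theta^*\rangle},\qquad v_{t+1}=\frac{(I+\eta_tG(y_t)x_tx_t^\top)v_t}{1+\eta_t(U_0+U_2)}.$$
Write $v_t=m_t\theta^*+z_t$ with $z_t\perp\theta^*$. With probability at least $1-\delta/4$, we have $|z_0|^2\le Cd/\delta^2$. Condition on such a start, and let $A_t=\mathbb Em_t^2$ and $Y_t=\mathbb E|z_t|^2$.

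The sequence $m_t$ is a martingale with $m_0=1$. The conditional mean of $z_{t+1}$ is $z_t$ times a factor in $[0,1-2\mu\eta_t/3]$. Each coordinate of $G(y)xx^\top v$ has variance at most $C|v|^2$. Since $d\eta_0$ is small,
$$A_{t+1}\le A_t+C\eta_t^2(A_t+Y_t),\qquad Y_{t+1}\le(1-\mu\eta_t/2)Y_t+Cd\eta_t^2A_t.$$

Let $\Pi_t=\prod_{j<t}(1-\mu\eta_j/2)$ and $C'=8C/\mu$. We prove by induction that
$$A_t\le1+\delta/16,\qquad Y_t\le Y_0\Pi_t+C'd\eta_t.$$
The second bound propagates because
$$(1-\mu\eta_t/2)C'd\eta_t+2Cd\eta_t^2=C'd\eta_t(1-\mu\eta_t/4)\le C'd\eta_{t+1}.$$
For the first, sum the recursion and use $\sum_j\eta_j\Pi_j\le2/\mu$:
$$A_{t+1}-1\lesssim\sum_j\eta_j^2+\eta_0Y_0\lesssim\eta_0\log(1/\eta_0)+c\delta\lesssim\sqrt c\,\delta.$$
This is at most $\delta/16$ for small $c$.

Next, $\Pi_T\le\Pi_{T_0}\eta_T/\eta_0\le\eta_0\eta_T$, so $Y_T\lesssim d\eta_T\lesssim d/T$. By Chebyshev's and Markov's inequalities, $m_T\ge1/2$ and $|z_T|^2\lesssim d/(T\delta)$ except with probability $\delta/2$. This proves the claimed accuracy for the correctly signed run.

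Finally, return to the original $G$. The selection statistic has mean $U_2(\langle w^+,\theta^*\rangle^2+\langle w^-,\theta^*\rangle^2)$ and variance $O(1/T)$. On the event above, the sum of squared overlaps is at least $1/2$. So the wrong run is selected with probability $O(1/T)\le\delta/4$. ∎

## Appendix B. From reward error to tilted-policy value

**Proof of Lemma 5.1.** Write $\mathbb E_t=\mathbb E^{th}$ for $t\in[0,1]$. Choose $r\in(0,1/2)$ so that the intervals $[u_i-2r,u_i+2r]$ are disjoint and contain no other zero of $D'$. Let $J=\bigcup_i[u_i-r,u_i+r]$. Let $\chi(u)\in[0,1]$ be smooth, equal to $1$ on $J$, and supported in the larger intervals. By (2), $|u|\le R-1$ on its support.

*Step 1: tails.* For small $\Delta_0$, there is $c_0>0$ such that $D-th\ge3c_0$ whenever $x\in\Omega$ and $u\notin J$. On $|x|\le R$, this holds because $|h|\lesssim\Delta$. In case (U) with $|u|\ge R$, it follows from $D\ge2$ and $D-h\ge1/2$.

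On a fixed small ball around $(u_1,0)$ we have $D-th\le c_0$. So on $\{u\notin J\}$, the density of the tilted law relative to the Gaussian is at most $Ce^{-2c_0/\beta}$. For every $j$,
$$\mathbb E_t\big[(1+|x|)^j\mathbf 1_{\{u\notin J\}}\big]\le C_je^{-2c_0/\beta}.\tag{10}$$
Since $|x|$ is bounded on $\Omega\cap\{u\in J\}$, this proves part 3, uniformly in $t$.

*Step 2: interpolation.* Fix a function $F$ of polynomial growth. By dominated convergence, $\frac d{dt}\mathbb E_tF=\beta^{-1}\mathbb E_t[F(h-\mathbb E_th)]$. Hence
$$|\mathbb E_1F-\mathbb E_0F|\lesssim\Delta/\beta.\tag{11}$$
Applying the same formula to $(1-\chi)F$ and using (10) gives
$$|\mathbb E_t[(1-\chi)F]|\lesssim\beta,\qquad|(\mathbb E_1-\mathbb E_0)[(1-\chi)F]|\lesssim\beta\Delta.\tag{12}$$

*Step 3: integration by parts.* In case (U), let $X=\partial_u$. In case (T), let
$$X=\partial_u-\frac u{R^2-u^2}\langle z,\nabla_z\rangle.$$
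This vector field is smooth on the support of $\chi$, is tangent there to the sphere $|x|=R$, and satisfies $XD=D'$. Define
$$\mathcal AH:=XH+H(\operatorname{div}X-\langle X,x\rangle).$$
Suppose $H=\chi F/D'$ is smooth. Apply the divergence theorem to $HX$ times the tilted density. There is no boundary term, so $\mathbb E_t[H(D'-tXh)]=\beta\,\mathbb E_t[\mathcal AH]$. Equivalently,
$$\mathbb E_tF=\beta\,\mathbb E_t[\mathcal AH]+t\,\mathbb E_t[H\,Xh]+\mathbb E_t[(1-\chi)F].\tag{13}$$

*Step 4: general $p$.* Take $F=D$. The function $\xi:=\chi D/D'$ is smooth, with $\xi(u_i)=0$ and $\xi'(u_i)=1/(2p_i)$. It satisfies $|\xi|\lesssim D^\alpha$. With $\psi:=\mathcal A\xi$, identity (13) reads
$$\mathbb E_tD=\beta\,\mathbb E_t\psi+t\,\mathbb E_t[\xi\,Xh]+\mathbb E_t[(1-\chi)D].\tag{14}$$
Thus $\mathbb E_0D\lesssim\beta$, and by Jensen's inequality $\mathbb E_1D\lesssim\beta+\Delta(\mathbb E_1D)^\alpha$. Young's inequality then gives
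$$\mathbb E_1D\lesssim\beta+\Delta^{1/(1-\alpha)},\qquad\frac1{1-\alpha}=\frac{2p}{2p-1}.$$
Subtracting (14) at $t=0$ from (14) at $t=1$, and using (11) and (12), also gives $|\mathbb E_1D-\mathbb E_0D|\lesssim\Delta$. The smaller of the two bounds proves part 1 for $p\ge2$.

For part 2, we have $|g|\lesssim\Delta D^\alpha$ on $J$. So $|\mathbb E_1g|\lesssim\Delta(\mathbb E_1D)^\alpha+\beta\Delta$ by (10). This is both $O(\Delta)$ and $O(\beta+\Delta^{1/(1-\alpha)})$.

*Step 5: $p=1$.* Now $D'$ has simple zeros at the $u_i$. Hence $\chi F/D'$ is smooth for every smooth $F$ that vanishes on the hyperplanes $u=u_i$. For any fixed such $F$ of polynomial growth, (11)–(13) give
$$|\mathbb E_1F|\lesssim\beta+\Delta,\qquad|\mathbb E_1F-\mathbb E_0F|\lesssim\Delta.\tag{15}$$

Both $g$ and $\xi\,Xh$ are linear combinations of finitely many fixed functions of this kind, with coefficients $O(\Delta)$. Their means under $\mathbb E_1$ are therefore $O(\beta\Delta+\Delta^2)$, which proves part 2.

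Moreover, $\psi=\xi'(u_i)=1/2$ on every hyperplane $u=u_i$. The second bound in (15), applied to $\psi-1/2$, gives $|\mathbb E_1\psi-\mathbb E_0\psi|\lesssim\Delta$. Inserting these estimates and (12) into (14) yields $|\mathbb E_1D-\mathbb E_0D|\lesssim\beta\Delta+\Delta^2$. ∎

## Appendix C. Weighted ridge estimates and value-gap bounds

Dividing (4) by $\mathbb E[W]$, we may assume $\mathbb E[W]=1$ and $\lambda\le T_2^{-2}$. Let $\mathcal V$ be a finite-dimensional space containing every $r_a$, on which $\|f\|_W^2:=\mathbb E[Wf^2]$ defines a norm. Let $\phi=(\phi_j)$ be an orthonormal basis of $\mathcal V$, and let $\bar f$ minimize $\mathbb E[W(y-f)^2]$ over $\mathcal V$. Set
$$M_4=\mathbb E[W^2|\phi|^4],\qquad M_2=\mathbb E[W^2(y-\bar f)^2|\phi|^2].$$
We use the following standard least-squares estimate.

**Lemma C.1.** If $T_2\delta\ge8M_4$, then with probability at least $1-\delta$, for every $a$,
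$$\|r_{\hat a}-\bar f\|_W^2\le10\|r_a-\bar f\|_W^2+4\lambda|a|^2+40M_2s^2.$$

*Proof.* Let $\Sigma$ and $\ell$ be the empirical means of $W\phi\phi^\top$ and $W(y-\bar f)\phi$. Then $\mathbb E\|\Sigma-I\|_F^2\le M_4/T_2$. The normal equations give $\mathbb E\ell=0$, so $\mathbb E|\ell|^2=M_2/T_2$. By Markov's inequality, $\|\Sigma-I\|_F\le1/2$ and $|\ell|^2\le2M_2s^2$ with probability at least $1-\delta$.

Let $\hat e$ and $e$ be the coordinate vectors of $r_{\hat a}-\bar f$ and $r_a-\bar f$. Optimality of $\hat a$ gives
$$\hat e^\top\Sigma\hat e-2\ell^\top\hat e\le e^\top\Sigma e-2\ell^\top e+\lambda|a|^2.$$
Hence $\frac14|\hat e|^2-4|\ell|^2\le\frac52|e|^2+|\ell|^2+\lambda|a|^2$. ∎

Let $c_\zeta=\mathbb E[\zeta e^{\zeta/\beta_{\rm f}}]/\mathbb E[e^{\zeta/\beta_{\rm f}}]$ for label weights, and $c_\zeta=0$ for surrogate weights. In both cases $|c_\zeta|\le\tau$.

**Proof of Theorem 5.2.** Identify $S$ with $\mathbb R^k$, with first coordinate $u=\langle\theta^*,x\rangle$. Let $\mathcal V$ be the polynomials of degree at most $q$ on $S$. Then $\bar f=r^*+c_\zeta$.

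Choose $a$ supported on $q+1$ aligned neurons so that $N^{-1}\sum_ja_j\sigma(\cdot+b_j)=\sigma^*+c_\zeta$. Then $|a|\lesssim1$. These neurons satisfy $|w_j-\theta^*|\le\sqrt{2\varepsilon}$, so $\sup_{B_R}|r_a-\bar f|\lesssim\sqrt\varepsilon$. Put $h=r_{\hat a}-\bar f$. Tilted policies ignore additive constants, so $T_{\rm learn}=\mathbb E^hD-\mathbb E^0D$ in case (T), with $\beta=\beta_2$.

*(a)* We may assume that $\sqrt\varepsilon+s$ is below a small constant. Otherwise the claim follows from $|T_{\rm learn}|\le2\sup_{B_R}|r^*|$.

On $B_R$, the weight is bounded above and below by positive constants. So $\|\cdot\|_W\asymp\|\cdot\|$ on $\mathcal V$, and $M_2,M_4\lesssim1$. Lemma C.1 gives $\|h\|\lesssim\sqrt\varepsilon+s$ on an event that does not involve $\beta_2$. Lemma 5.1 then bounds $T_{\rm learn}$. It also gives $|T_{\rm cut}|\lesssim\beta_2$, because $0\le\mathbb E^0D\lesssim\beta_2$ in both (T) and (U). Equation (5) bounds $T_{\rm temp}$.

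*(b)* Write $\beta=\beta_2$. The normalized weight factors as $W=W_1(x)W_2(\zeta)$, where
$$W_1=\frac{\mathbf 1_{B_R}e^{-D/\beta}}{Z(\beta)},\qquad Z(\beta):=\mathbb E[\mathbf 1_{B_R}e^{-D/\beta}]\asymp\beta^\alpha,\qquad W_2\lesssim\beta^{-1}e^{(\zeta-\tau)/\beta}.$$
The estimate for $Z$ holds on $(0,2]$, since $D\asymp|u-u_i|^{2p_i}$ near each $u_i$. Because $c_\zeta$ is the $W_2$-weighted mean of $\zeta$,
$$\mathbb E[W_2^2(\zeta-c_\zeta)^2]\lesssim\beta^{-1}\mathbb E[W_2(\zeta-\tau)^2]\lesssim\beta.$$

Pick $i$ with $p_i=p$. On the slab $\{|u-u_i|\le\beta^\alpha,\ |z|\le1\}\subset B_R$, we have $W_1\gtrsim\beta^{-\alpha}$. Rescaling $u-u_i$ by $\beta^{-\alpha}$ and using equivalence of norms gives
$$\sup_{B_R}|f|\lesssim\beta^{-q\alpha}\|f\|_W\quad\text{for }f\in\mathcal V.\tag{16}$$
Thus $|\phi|^2\lesssim\beta^{-2q\alpha}$ on $B_R$, while $\mathbb E[W|\phi|^2]=\dim\mathcal V$. It follows that $M_4\lesssim\beta^{-1-\alpha-2q\alpha}$ and $M_2\lesssim\beta^{1-\alpha}$. The hypotheses also give $\lambda\le\beta/T_2$. By Lemma C.1,
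$$\|h\|_W\lesssim\sqrt\varepsilon+\beta^{(1-\alpha)/2}s\lesssim\beta^{1+q\alpha}.$$

By (16), $\sup_{B_R}|h|\lesssim\beta$. So each interpolating law $\mathbb E^{th}$ has bounded density relative to $\pi_{\beta,R}$. Also $\mathbb E^0D^2\lesssim\beta^2Z(2\beta)/Z(\beta)\lesssim\beta^2$. By Cauchy–Schwarz,
$$|T_{\rm learn}|\le\beta^{-1}\int_0^1|\mathrm{Cov}^{th}(D,h)|\,dt\lesssim\|h\|_W.\qquad∎$$

**Proof of Theorem 5.3.** Replacing $(\theta^*,\sigma^*)$ by $(-\theta^*,\sigma^*(-\,\cdot))$ if necessary, assume $m:=\langle w,\theta^*\rangle\ge1-\varepsilon$. Put $v=\langle w,x\rangle$ and $\rho^2=1-m^2\le2\varepsilon$. Write $\sigma^*=\sum_kc_k\mathrm{He}_k$. With $Z$ standard Gaussian, Mehler's formula gives
$$\sigma_m(v):=\mathbb E[r^*(x)\mid v]=\mathbb E\,\sigma^*(mv+\rho Z)=\sum_kc_km^k\mathrm{He}_k(v).$$
In particular, $\|\sigma_m-\sigma^*\|\lesssim\varepsilon$.

*The fit.* Take $\mathcal V=\{f(v):f\in\mathcal P_q\}$. A surrogate weight depends only on $v$, so in that case $\bar f=\sigma_m$.

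For label weights, use $\mathbb E[\mathrm{He}_k(v)\mid u,\zeta]=m^k\mathrm{He}_k(u)$, where $u=\langle\theta^*,x\rangle$. It shows that the coefficients of the normal equations are fixed polynomials in $m$. At $m=1$, the Gram matrix is positive definite and the solution is $\sigma^*+c_\zeta$. For small $\varepsilon$, the Gram matrix therefore stays uniformly positive definite, and $\|\bar f-\sigma^*-c_\zeta\|\lesssim\varepsilon$.

In both cases $W$ is bounded, so $M_2,M_4\lesssim1$. The network represents $\bar f$ with a bounded readout. Lemma C.1 yields $\|\tilde f-\bar f\|\lesssim s$.

*Proof of (8).* By (2), $\kappa(\tilde f)\lesssim\|\tilde f-\sigma^*-c_\zeta\|$. So $h:=\tilde f^\flat-\sigma^*-c_\zeta$ has $\|h\|\lesssim\varepsilon+s$. It satisfies (6), because $\tilde f^\flat\le\tilde f(0)-1$ on $|u|\ge R$.

Under $\widehat\pi_{\beta_2}$, the component of $x$ orthogonal to $w$ is still Gaussian and independent of $v$. Part 3 of Lemma 5.1 gives
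$$\mathbb E_{\widehat\pi_{\beta_2}}[r^*]=\mathbb E^h\sigma_m=B_*-\mathbb E^hD+O(\varepsilon).$$
Now (8) follows from part 1 of the lemma, equation (5), and $\omega(\beta_2,\varepsilon+s)\lesssim\varepsilon+\omega(\beta_2,s)$.

*Proof of (9).* The polynomial $\sigma_m-\sigma^*$ has degree at most $q^*$ and small norm. Hence, on $|u|\ge R$,
$$\sigma_m(u)-\sigma_m(0)\le\tfrac12\big(\sigma^*(u)-\sigma^*(0)\big)\le-1.$$
It follows that $\kappa(\tilde f)\lesssim s$, and so $\|h-(\sigma_m-\sigma^*)\|\lesssim s$.

Let $v=u_i+t$ lie in the support of $\chi$, with $|t|\le2r$. We have $|mv+\rho Z-v|\lesssim\rho(1+|Z|)$, and $D''$ vanishes to order $2p-2$ at $u_i$. The mean value theorem gives
$$|h'(v)|\lesssim\rho(|t|+\rho)^{2p-2}+s.$$
Since $|\xi|\lesssim|t|$ and $D\gtrsim t^{2p}$, Young's inequality gives
$$|\xi h'|\le\tfrac12D+C\rho^{2p}+Cs^{2p/(2p-1)}.$$
By (12) and (14), $\mathbb E^hD\lesssim\beta_2+\rho^{2p}+s^{2p/(2p-1)}$.

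Finally, $\mathbb E\,D(mv+\rho Z)\lesssim D(v)+\rho^{2p}$ for every $v$. On $J$, this follows from the order of vanishing of $D$. Off $J$, it follows from $D(v)\asymp1+|v|^{q^*}$. Therefore
$$0\le B_*-\mathbb E_{\widehat\pi_{\beta_2}}[r^*]\lesssim\beta_2+\varepsilon^p+s^{2p/(2p-1)}.\tag{17}$$
Together with $\bar D(\beta^*)\lesssim\beta^*$, this proves (9). ∎

## Appendix D. Minimax bounds

Uniqueness of the maximizer gives $D(u)\gtrsim|u-u_1|^{2p}+|u-u_1|^{q^*}$. For $g\in\mathcal P_{q^*}$ of small norm, put $\bar g=g-g(u_1)$. Young's inequality yields
$$|\bar g|\le\tfrac12D+C\|g\|^{1/(1-\alpha)}.\tag{18}$$
In particular, $g$ and $\bar g$ satisfy (6).

### D.1 Upper bounds in Theorem 6.1

Let the true link be $\sigma^*+g$ with $\|g\|\le\varrho$. Constants cancel in the gap, so we evaluate both policies under $\sigma^*+\bar g$. By parts 1 and 2 of Lemma 5.1, the target value is
$$B_*-\mathbb E^gD+\mathbb E^g\bar g=B_*-\bar D(\beta)+O(\omega(\beta,\varrho)).\tag{19}$$
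Choose $\beta_1$ by Lemma 4.1. The signal $U_2$ is continuous in $g$, so Theorem 4.2 holds uniformly over the class. Take $\delta$ to be a small constant, and use the unweighted fit. Its population solution is within $\|g\|$ of $\sigma_m$, so $\|\tilde f-\sigma_m\|\lesssim n^{-1/2}$.

*Narrow policies.* The proofs of (8) and (17) use the second-stage data only through this last estimate. They therefore control the learned policy's value under $\sigma^*$, with $\varepsilon\asymp d/n$ and $s\asymp n^{-1/2}$.

It remains to bound its value under $\bar g$. For (a), this value is $\mathbb E^h\bar g+O(\varepsilon\varrho)$, which is $O(\varepsilon+\omega(\beta,s))$ by Lemma 5.1. For (b), combine (17) and (18). Comparison with (19) gives both upper bounds.

*Unrestricted policies.* Run Theorem 4.2 on three disjoint quarters of the sample, obtaining $w,w',w''$. Use the last quarter to fit $\tilde f=\sum_k\tilde c_k\mathrm{He}_k$ along $w$. As before, assume $m=\langle w,\theta^*\rangle>0$.

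The law of each output is invariant under rotations fixing $\theta^*$. Given the three overlaps, the components orthogonal to $\theta^*$ therefore have independent uniform directions. Their lengths are $O(\sqrt{d/n})$. By Chebyshev's inequality, their pairwise inner products are $O(\sqrt d/n)$ with probability at least $0.99$. Hence
$$\hat m:=\left(\frac{\langle w,w'\rangle\langle w,w''\rangle}{\langle w',w''\rangle}\right)^{1/2}=m+O(n^{-1/2}).$$

Set $f=\sum_k\tilde c_k\hat m^{-k}\mathrm{He}_k$ and $h=f^\flat-\sigma^*$. Then $\|h\|\le\Delta:=Cn^{-1/2}$, and (6) holds. Output the law of $x=Uw/\hat m$, where $U$ has density proportional to $e^{f^\flat(u)/\beta-u^2/2}$.

Under this policy, $\langle\theta^*,x\rangle=(1+\iota)U$ with $|\iota|\lesssim\Delta$. Integration by parts gives
$$\mathbb E[U(D'-h')(U)]=\beta\,\mathbb E[1-U^2],$$
so $|\mathbb E[UD'(U)]|\lesssim\beta+\Delta$. By Taylor expansion in $\iota$, the value is
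$$B_*-\mathbb E^hD+\mathbb E^h\bar g+O(\beta\Delta+\Delta^2).$$
Lemma 5.1 and (19) bound the gap by $O(\omega(\beta,n^{-1/2}))$, as required in both (a) and (b).

### D.2 Lower bounds from the unknown link

We use Le Cam's method with the direction fixed. Shifting the noise by $a$ costs squared Hellinger distance at most $I_\nu a^2/4$. So the $n$-sample laws under $\sigma^*$ and $\sigma^*+g$ are within $\sqrt{nI_\nu}\,\|g\|/2$ in total variation.

Let $\Delta=c\varrho$ with $c$ small. Each alternative below then lies in $\mathcal F(\varrho)$ and within total variation $1/10$ of $\sigma^*$. Suppose a procedure achieves gap $\gamma$. By a union bound under $\sigma^*$, for any two such alternatives there is a single policy $\pi$ whose gap is at most $\gamma$ under both of them and under $\sigma^*$.

*Rescaling.* Take $g=-\Delta D$. Both $\bar D(\beta)$ and $\bar D(\beta/(1+\Delta))$ lie within $\gamma$ of $\mathbb E_\pi D$. By (5),
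$$\gamma\gtrsim\beta\Delta.\tag{20}$$

*Translation, for $p=1$.* We show that $\gamma\gtrsim\Delta^2$. By (20), we may assume $\beta\le\Delta$. Take the links $\sigma^*(\cdot\mp\Delta)$. After a change of variables, their target values are $B_*-\mathbb E^hD$ with $h=\mp\beta\Delta u$. By Lemma 5.1, these differ from $B_*-\bar D(\beta)$ by $O(\beta^2\Delta)$.

Since $D''(u_1)>0$, and $D\asymp1+|u|^{q^*}$ away from $u_1$,
$$D(u-\Delta)+D(u+\Delta)-2D(u)\ge\Delta^2\big(c-CD(u)\big)\quad\text{for all }u.$$
Also $\mathbb E_\pi D\le C\beta+\gamma$. The second difference of the three gaps therefore gives
$$4\gamma\ge\Delta^2(c-C\beta-C\gamma)-C\beta^2\Delta.$$
Hence $\gamma\gtrsim\Delta^2$.

*Tilting, for any $p$.* Take $g=\pm\Delta(u-u_1)$, with target values $V_\pm$, and put $b=\Delta^{1/(1-\alpha)}$. The function
$$\Psi(t)=\log\mathbb E\,e^{t(g-D)(Z)}$$
is convex, and $\Psi'(1/\beta)=V_\pm-B_*$.

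By (18), $\Psi(1/b)\le\alpha\log b+C$. For a small constant $c_1$, we have $g-D\ge c_1b/2$ on the interval where $\pm(u-u_1)\in[c_1b^\alpha,2c_1b^\alpha]$. Thus $\Psi(1/\beta)\ge\alpha\log b+c_1b/(2\beta)-C$. For $\beta\le cb$, convexity gives
$$V_\pm-B_*\ge\frac{\Psi(1/\beta)-\Psi(1/b)}{1/\beta-1/b}\gtrsim b.$$
The values of $\pi$ under the two links average to at most $B_*$. Hence $\gamma\gtrsim b\asymp n^{-p/(2p-1)}$.

This proves the lower bounds on $\mathfrak M$, which also apply to $\mathfrak M_{\rm nar}$.

### D.3 Lower bound from the unknown direction

Take $g=0$. Let $P$ project onto the orthogonal complement of the subspace chosen by a narrow procedure, so that $k:=\operatorname{rank}P\ge d/2$. Under the output policy, $\langle\theta,x\rangle$ has an independent Gaussian summand of variance $|P\theta|^2$. Since $D\gtrsim|u-u_1|^{2p}$, Jensen's inequality gives
$$V_\beta(r)-\mathbb E_{\widehat\pi}[r]\ge c|P\theta|^{2p}-C\beta.\tag{21}$$

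We bound $|P\theta|$ by a variant of the van Trees argument [14]. Draw $\theta$ uniformly from the sphere. For fixed data, let $L(\theta)$ be the likelihood, $\varsigma=|P\theta|^2$, and $F=\sqrt{\varsigma+\eta}$ with $\eta>0$. On the sphere,
$$|\nabla\varsigma|^2=4\varsigma(1-\varsigma),\qquad\operatorname{div}\nabla\varsigma=2k-2d\varsigma.$$
Therefore $|\nabla F|\le1$ and $\operatorname{div}\nabla F\ge(k-1)/F-d$. Integration by parts on the sphere gives
$$\int\Big(\frac{k-1}F-d\Big)L\,d\theta\le\int|\nabla L|\,d\theta.$$

The score $\nabla\log L$ has second moment $n(d-1)I_\nu\|D'\|^2$. Integrating over the data and letting $\eta\downarrow0$, we obtain
$$(d/2-1)\,\mathbb E|P\theta|^{-1}\le d+C\sqrt{nd}.$$
By Markov's inequality, $|P\theta|\ge c\sqrt{d/n}$ with probability at least $1/2$. Then (21) gives $\mathfrak M_{\rm nar}(\beta)\gtrsim(d/n)^p$ for $\beta\le c(d/n)^p$.

For Theorem 6.1(a), combine this bound as $\beta'\to0$ with (20) at $\beta'=\beta$. For (b), use whichever of the direction and tilting bounds is larger. This completes the proof of Theorem 6.1. ∎

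### D.4 Uniform noise

**Proof of Proposition 6.2.** *Upper bound.* We use two classical results.

- Sets defined by a Boolean combination of $j$ polynomial inequalities of degree at most $l$ in $k$ real parameters have VC dimension $O(k\log(2jl))$ [15].
- With probability at least $9/10$, every set in a class of VC dimension $V$ that contains none of $n$ i.i.d. points has probability $O(V\log n/n)$ [16].

Apply them to the sets $\{(x,y):|y-f(\langle w,x\rangle)|>\tau\}$, which have VC dimension $O(d)$. A pair $(f,w)$ that fits all labels to within $\tau$ exists, because the true reward $r$ is one. For any such pair, the error $E=f(\langle w,\cdot\rangle)-r$ satisfies
$$\mathbb E\min\{1,|E|/(2\tau)\}=\mathbb P(|\zeta-E|>\tau)\lesssim\Delta:=\frac{d\log n}n.$$
Gaussian hypercontractivity gives $\mathbb EE^4\le9^q\|E\|^4$. The Paley–Zygmund inequality then yields $\|E\|\lesssim\Delta$.

Write the true link as $\sum_kc'_k\mathrm{He}_k$, and assume $m=\langle w,\theta^*\rangle\ge0$ as before. Orthogonal decomposition gives
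$$\|E\|^2=\Big\|f-\sum_kc'_km^k\mathrm{He}_k\Big\|^2+\sum_kk!\,c_k'^2(1-m^{2k}).$$
Hence $1-m^2\lesssim\Delta^2$ and $\|f-\sigma_m\|\lesssim\Delta$. The argument for narrow policies in Appendix D.1, with $\varepsilon\asymp\Delta^2$ and $s\asymp\Delta$, bounds the gap by $O(\Delta^2+\beta\Delta)$.

*Lower bound.* The total variation distance in Appendix D.2 is now at most $n\|g\|/(2\tau)$. So (20) holds with $\Delta=c/n$, which gives the term $\beta/n$.

For the other term, fix a unit vector $\theta_0$ and put $\rho=cd/n$. Draw $\theta=\sqrt{1-\rho^2}\,\theta_0+\rho\upsilon$, with $\upsilon$ uniform on the unit sphere of $\theta_0^\perp$. Let $r_\theta=\sigma^*(\langle\theta,\cdot\rangle)$, so that $\|r_\theta-r_{\theta_0}\|^2\lesssim\rho^2$. Let $Q$ be the law under which $x\sim\pi_{\rm ref}$ and $y$ has conditional density
$$(2\tau+2\rho)^{-1}\exp\big(-(|y-r_{\theta_0}(x)|-\tau)_+/\rho\big).$$
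The one-sample law $\mathbb P_\theta$ satisfies
$$\mathrm{KL}(\mathbb P_\theta\,\|\,Q)\le\frac\rho\tau+\frac{\|r_\theta-r_{\theta_0}\|^2}{2\tau\rho}\lesssim\rho.$$

Fix a projection $P$ of rank at least $d/2$. Its range meets $\theta_0^\perp$ in a subspace $H$ of dimension $k\ge d/4$, and $|P\theta|\ge\rho|P_H\upsilon|$. For $\eta<1$, [17, Lemma 2.2] gives
$$\mathbb P\big(|P_H\upsilon|^2\le\eta k/(d-1)\big)\le(e\eta)^{k/2}.$$
So $\mathbb P(|P\theta|\le c'\rho)\le e^{-d}$ for an absolute constant $c'>0$.

The same bound holds when $P$ is computed from data drawn from $Q^{\otimes n}$, since such data are independent of $\theta$. By the data-processing form of Fano's inequality, under the true joint law,
$$\mathbb P(|P\theta|\le c'\rho)\le\frac{Cn\rho+\log2}d\le\frac12$$
for small $c$. Applying (21) with $p=1$ and $\beta'\to0$ gives the term $(d/n)^2$. ∎
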